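\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}

\newcommand{\Pbb}{\mathbb P}
\newcommand{\PT}{\mathbb P_T}
\newcommand{\PG}{\mathbb P_G}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Lbb}{\mathbb L}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Distinct Extreme Scores and Distinct Extreme Degrees:\\
How Far Random Tournaments Agree with Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a round-robin tournament of $n$ equally strong players without draws, the $k$ largest scores are distinct with probability tending to one exactly when $k=o((n/\log n)^{1/4})$. The same is known for the $k$ largest degrees of $G(n,1/2)$. We determine how far this coincidence extends. For every $k=o(n)$, the logarithm of the ratio of the tournament probability to the graph probability is
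\[
\Bigl(\frac43+o(1)\Bigr)\frac{k^3}{n^2}-\Bigl(\frac{16}9+o(1)\Bigr)\frac{k^8}{n^6}+o(1).
\]
The two probabilities are therefore asymptotically equal throughout the range $k=o(n^{2/3})$, and this range is best possible. Beyond it the tournament probability is the larger one, until the comparison reverses at $k\sim(3/4)^{1/5}n^{4/5}$. If $k/n\to\alpha\in(0,1)$, the graph probability is larger by a factor of at least $e^{cn^2}$ for some $c>0$.
\end{abstract}

\section{Introduction and Problem Statement}

Let $X_{ij}$, $1\le i<j\le n$, be independent and uniform on $\{0,1\}$. There are two natural ways to complete this array.

Model $T$: $X_{ji}=1-X_{ij}$. This is the classical round-robin tournament, in which $X_{ij}=1$ means that player $i$ beats player $j$.

Model $G$: $X_{ji}=X_{ij}$. This is the Erd\H os--R\'enyi graph $G(n,1/2)$.

We write $\PT$ and $\PG$ for the two laws, and $\Pbb$ in statements that apply to both. The sum $s_i(n)=\sum_{j\ne i}X_{ij}$ is a score in Model $T$ and a degree in Model $G$. With $s_{(1)}(n)\le\dots\le s_{(n)}(n)$ denoting the order statistics, let
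\[
U_{n,k}=\bigl\{s_{(n-k+1)}(n)<s_{(n-k+2)}(n)<\dots<s_{(n)}(n)\bigr\}.
\]

Erd\H os and Wilson \cite{EW} proved that $\PG(U_{n,2})\to1$, and Bollob\'as \cite{Bo} found that $\PG(U_{n,k})\to1$ precisely when $k=o((n/\log n)^{1/4})$. For tournaments, the case $k=2$ was settled in \cite{MM}, and in \cite{AM} for matches with countably many outcomes. Malinovsky \cite{Ma} then proved that $k=o((n/\log n)^{1/4})$ suffices in all these tournament models. The revised version of \cite{Ma} shows that this condition is also necessary for lattice outcomes, and hence in Model $T$, although not for all nonlattice outcomes.

As emphasized in \cite{Ma}, the two scales coincide even though degrees are positively dependent and scores are negatively associated \cite{MR}. In Model $T$ the scale cannot be improved, but the coincidence can. We ask for which $k=k(n)$ the ratio
\[
\varrho_{n,k}=\frac{\PT(U_{n,k})}{\PG(U_{n,k})}
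\]
tends to one, and which model is favored when it does not. The results above give $\varrho_{n,k}\to1$ only when both probabilities tend to one. For rare events, agreement is far from automatic. For example, all degrees are at most $n/2$ with probability $(0.6102\ldots+o(1))^n$ \cite{RS}. For odd $n$, the same condition on scores forces the tournament to be regular, which has probability $e^{-\Theta(n\log n)}$.

We prove that $\varrho_{n,k}\to1$ for $k=o(n^{2/3})$. The agreement first fails when $k$ is of order $n^{2/3}$, where both probabilities are already $e^{-\Theta(n)}$. Two effects then compete. The difference of two scores has variance $n/2$, against $(n-2)/2$ for two degrees, and this favors the tournament. On the other hand, $U_{n,k}$ forces a skewed sequence, and a graph produces skewness at a lower cost. The second effect takes over at the scale $n^{4/5}$.

Our starting point is the enumeration of graphs by Barvinok and Hartigan \cite{BH} and of tournaments by Isaev, Iyer and McKay \cite{IIM}, which extend \cite{MW90,MW96}. These formulas concern a single sequence. To sum them over $U_{n,k}$, we find the conditional shape of the sequence. We must also deal with the fact that the total score is fixed while the total degree is not, so that the two sums run over different lattices. The comparison of generating functions uses the known inequality $\Ebb f(\xi+\xi')\ge \Ebb f(\xi-\xi')$ for independent identically distributed $\xi,\xi'$ and negative definite $f$; see \cite{BLRS,LST}.

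\section{Main Results}

\begin{thm}\label{thm1}
If $1\le k=k(n)=o(n)$, then
\[
\log\varrho_{n,k}=\frac43\,\frac{k^3}{n^2}-\frac{16}{9}\,\frac{k^8}{n^6}
+o\Bigl(1+\frac{k^3}{n^2}+\frac{k^8}{n^6}\Bigr).
\]
\end{thm}

\begin{thm}\label{thm2}
If $k/n\to\alpha\in(0,1)$, then there is $c>0$ such that $\varrho_{n,k}\le e^{-cn^2}$ for all sufficiently large $n$.
\end{thm}

Applying the two theorems along subsequences on which $k/n$ converges gives the following.

\begin{cor}
Suppose that $\limsup k/n<1$, and let $c_*=(3/4)^{1/5}$. Then
\[
\varrho_{n,k}\to
\begin{cases}
1 & \text{if } k=o(n^{2/3}),\\
e^{4c^3/3} & \text{if } k/n^{2/3}\to c\in(0,\infty),\\
\infty & \text{if } k/n^{2/3}\to\infty \text{ and } \limsup k/n^{4/5}<c_*,\\
0 & \text{if } \liminf k/n^{4/5}>c_*.
\end{cases}
\]
In particular, $\varrho_{n,j}\to1$ uniformly over $1\le j\le k$ if and only if $k=o(n^{2/3})$.
\end{cor}

Some restriction near $k=n$ is needed, since $\PG(U_{n,n})=0<\PT(U_{n,n})$ for $n\ge2$. Replacing every $X_{ij}$ by $1-X_{ij}$ transfers all our statements to the $k$ smallest values. We also obtain the size of the two probabilities.

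\begin{pro}\label{pro1}
If $k/\sqrt{n\log n}\to\infty$ and $k=o(n)$, then $\log\Pbb(U_{n,k})\sim-2k^3/(3n)$ in both models.
\end{pro}

Proposition \ref{pro1} and Theorem \ref{thm2} are proved in Appendix \ref{app5}.

\begin{proof}[Proof of Theorem \ref{thm1}]
We first fix notation and state four lemmas. Let
\[
K=1+k^3/n^2,\qquad R=k+\sqrt{n\log n}.
\]
Both are $o(n)$. By passing to subsequences, we may assume that $K$ is bounded or that $K\to\infty$.

Put $Y_i=2s_i(n)-(n-1)$, so that $Y$ lies in $\Lbb=(2\Zbb+n-1)^n$. Let $H\subset\Rbb^n$ be the hyperplane of vectors with zero sum, and let $|\cdot|$ be the Euclidean norm. To a vector $y\in\Rbb^n$ with coordinate average $\bar y$ we always associate
\[
S(y)=\frac{n\bar y}2,\qquad x=y-\bar y\1\in H,\qquad z=\frac xn,\qquad p_j=\sum_i z_i^j .
\]
Call $y\in\Lbb$ \emph{even} if the integer $S(y)+\binom n2$ is even. In Model $T$ we have $S(Y)=0$, and in Model $G$ the vector $Y$ is even. With $f=\log\cosh$, let
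\[
\Lambda_\pm(\theta)=\sum_{i<j}f(\theta_i\pm\theta_j),\qquad
I(x)=\sup_{\theta\in H}\bigl\{\ip\theta x-\Lambda_-(\theta)\bigr\}.
\]
Then $\log\Ebb e^{\ip\theta Y}$ equals $\Lambda_-(\theta)$ in Model $T$ and $\Lambda_+(\theta)$ in Model $G$. Finally, let
\[
a_n=\sqrt{n/e}\,\Bigl(\frac2{\pi n}\Bigr)^{(n-1)/2},\qquad b_n=\sqrt{2e}\,\Bigl(\frac2{\pi n}\Bigr)^{n/2}.
\]

\begin{lem}\label{lem1}
Let $\varepsilon_n\to0$. Uniformly over $y\in\Lbb$ with $\|y\|_\infty\le\varepsilon_nn$, we have $I(x)=(1+o(1))|x|^2/(2n)$ and the following. If $\bar y=0$, then
\[
\PT(Y=y)=a_n\exp\bigl\{-I(x)+p_2+o(1+p_2)\bigr\}.
\]
If $y$ is even, then
\[
\PG(Y=y)=b_n\exp\Bigl\{-I(x)+\tfrac49p_3^2-\bigl(\tfrac14+o(1)\bigr)(\bar y-m)^2+o\bigl(1+p_2+\|z\|_3^6\bigr)\Bigr\},
\]
where $m=m(x)=O(\|z\|_3^3)$.
\end{lem}

\begin{proof}
See Appendix \ref{app1}.
\end{proof}

\begin{lem}\label{lem2}
In both models,
\begin{equation}\label{eq:lower}
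\Pbb(U_{n,k})\ge\exp\Bigl\{-\Bigl(\frac23+o(1)\Bigr)\frac{k^3}n-O\Bigl(kR\sqrt{\frac{\log n}n}\Bigr)\Bigr\},
\end{equation}
and there is a constant $A$ such that $\Pbb(\|Y\|_\infty>AR/2\mid U_{n,k})\to0$.
\end{lem}

\begin{proof}
See Appendix \ref{app2}.
\end{proof}

Let $\cU$ be the set of $y\in\Lbb$ whose $k$ largest coordinates are distinct, and let $t(y)$ be the $k$th largest coordinate. Define
\[
\cB=\bigl\{y\in\cU:\ |y_i-t(y)|\le AR\text{ for all }i\bigr\},\qquad
Z_r=\sum_{y\in\cB,\ S(y)=r}e^{-I(x)}\quad(r\in\Zbb).
\]
The set $\cB$ is invariant under $y\mapsto y+2\cdot\1$, so $Z_{r+n}=Z_r$. On $\cB$ we have $\|x\|_\infty\le2AR$.

Given $y\in\cU$, rank the indices by decreasing $y_i$, breaking ties by index. The first $k$ indices are the \emph{leaders}. Let $x^*\in H$ give the index of rank $j$ the value
\[
2(k-j)_+-k(k-1)/n .
\]
Then $|x^*|^2=\frac43k^3+O(k^2+k^4/n)$. The vector $y-x^*$ is nonincreasing in the rank, so Chebyshev's sum inequality gives
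\begin{equation}\label{eq:order}
\ip\theta{y-x^*}\ge0\quad\text{for every $\theta\in H$ that is nonincreasing in the rank.}
\end{equation}
For $\eta\in(0,1)$, call $y\in\cB$ \emph{typical} if
\begin{equation}\label{eq:typ}
\Bigl|p_2-1-\frac{4k^3}{3n^2}\Bigr|\le\eta K,\qquad |x-x^*|^2\le(1+\eta K)n^2,
\end{equation}
and, in the case of bounded $K$, also
\begin{equation}\label{eq:typ2}
t(y)-\bar y\ge\sqrt n/\eta,\qquad \min_i x_i\le-\sqrt n/\eta .
\end{equation}
These conditions depend on $y$ only through $x$.

\begin{lem}\label{lem3}
For every fixed $\eta$ there is $c>0$ such that, for all sufficiently large $n$,
\[
\sum_{\substack{y\in\cB\text{ not typical}\\ |\bar y|\le2}}e^{-(1-c)|x|^2/(2n)}\le e^{-cnK}Z_0 .
\]
\end{lem}

\begin{proof}
See Appendix \ref{app3}.
\end{proof}

\begin{lem}\label{lem4}
Uniformly over $r\in\Zbb$, we have $Z_r=Z_0\,e^{o(K)}$.
\end{lem}

\begin{proof}
See Appendix \ref{app4}.
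\end{proof}

By Lemma \ref{lem2}, $\Pbb(U_{n,k})\sim\Pbb(Y\in\cB,\ |\bar Y|\le AR)$, and Lemma \ref{lem1} applies to every point of this event. There $p_2$ and $\|z\|_3^6\le\|z\|_\infty^4np_2$ are both $o(|x|^2/n)$. For fixed $x$, the factors $e^{-(1/4+o(1))(\bar y-m)^2}$ have a bounded sum over $\bar y$. By Lemma \ref{lem3}, the points that are not typical therefore contribute $O(a_nZ_0e^{-cnK})$ in Model $T$ and $O(b_nZ_0e^{-cnK})$ in Model $G$. This is negligible in what follows. By Lemmas \ref{lem3} and \ref{lem4}, the typical points contribute $Z_0e^{o(K)}$ to each $Z_r$.

In Model $T$, we use \eqref{eq:typ} and let $\eta\to0$ to obtain
\begin{equation}\label{eq:finalT}
\PT(U_{n,k})=a_nZ_0\exp\Bigl\{1+\frac{4k^3}{3n^2}+o(K)\Bigr\}.
\end{equation}
In Model $G$, we claim that
\begin{equation}\label{eq:finalG}
\PG(U_{n,k})=\frac{n\sqrt\pi}2\,b_nZ_0\exp\Bigl\{\frac{16k^8}{9n^6}+o\Bigl(K+\frac{k^8}{n^6}\Bigr)\Bigr\}.
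\end{equation}

If $K$ is bounded, typical points satisfy $\|z\|_3^3\le\|z\|_\infty p_2=o(1)$, so $p_3$ and $m$ are $o(1)$. Since $\bar y=2S(y)/n$, they contribute
\[
(1+o(1))\,b_nZ_0\sum_{r\equiv\binom n2\ (\mathrm{mod}\ 2)}e^{-(1+o(1))r^2/n^2}\sim\frac{n\sqrt\pi}2\,b_nZ_0,
\]
which is \eqref{eq:finalG}.

If $K\to\infty$, then $R\sim k$ and $\sum_i(x_i^*)^3\sim\|x^*\|_3^3\sim2k^4$. Typical points satisfy
\[
\|x-x^*\|_3^3\le\|x-x^*\|_\infty|x-x^*|^2=O(\eta k^4).
\]
Hence $p_3=(2+O(\eta^{1/3}))k^4/n^3$, $\|z\|_3^3=O(k^4/n^3)$ and $m=o(R)$. For fixed $x$, the values of $\bar y$ that make $y$ even form either the empty set or a progression with difference $2$ or $4$. Which case occurs depends only on $S(y)$ modulo $n$, and the second occurs for at least half of the residues. In that case the Gaussian factors sum to $\Theta(1)$. Constant factors are now $e^{o(K)}$, so \eqref{eq:finalG} follows on letting $\eta\to0$.

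Since $n\sqrt\pi\,b_n/2=e\,a_n$, dividing \eqref{eq:finalT} by \eqref{eq:finalG} proves Theorem \ref{thm1}.
\end{proof}

\appendix
\section{Proofs}

We use the classical representation
\begin{equation}\label{eq:levy}
f(u)=\int_0^\infty(1-\cos\omega u)\,\nu(d\omega),\qquad \nu(d\omega)=\frac{d\omega}{\omega\sinh(\pi\omega/2)},
\end{equation}
which is the integrated form of $\tanh u=\int_0^\infty\sin(\omega u)/\sinh(\pi\omega/2)\,d\omega$. It gives $\int\omega^6d\nu=f^{(6)}(0)=16$ and
\begin{equation}\label{eq:D}
\Lambda_+(\theta)-\Lambda_-(\theta)=D(\theta)-\frac12\sum_if(2\theta_i),\qquad
D(\theta)=\int\Bigl(\sum_i\sin\omega\theta_i\Bigr)^2\nu(d\omega).
\end{equation}
The two terms on the right are the two competing effects described in the introduction.

\subsection{Proof of Lemma \ref{lem1}}\label{app1}

Let $I_+$ be the Legendre transform of $\Lambda_+$ on $\Rbb^n$. Let $\Sigma=\nabla^2\Lambda_\pm(\theta)$, regarded as an operator on $H$ in Model $T$. In our notation the enumeration results read as follows.

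\begin{itemize}
\item \cite[Theorem 1 and Lemma 2]{IIM}, for the complete graph. If $y=\nabla\Lambda_-(\theta)$ is a possible value of $Y$ in Model $T$ and $\|\theta\|_\infty=o(1)$, then
\begin{equation}\label{eq:IIM}
\PT(Y=y)\sim\sqrt n\,(2/\pi)^{(n-1)/2}(\det\Sigma)^{-1/2}e^{-I(y)-1/2}.
\end{equation}
\item \cite[Theorem 1.4 and the remarks after it]{BH}. If $y=\nabla\Lambda_+(\theta)\in\Lbb$ is even and $\|\theta\|_\infty=O(1)$, then
\begin{equation}\label{eq:BH}
\PG(Y=y)\sim2\,(2/\pi)^{n/2}(\det\Sigma)^{-1/2}e^{-I_+(y)+\psi},\qquad \psi=\Ebb F_4-\tfrac12\Ebb F_3^2=O(1).
\end{equation}
Here $F_q=\frac1{q!}\sum_{i<j}f^{(q)}(\theta_i+\theta_j)(\phi_i+\phi_j)^q$ and $\phi\sim N(0,\Sigma^{-1})$.
\end{itemize}
By Landau's criterion (see \cite{Moon}), every $y\in\Lbb\cap H$ with $\|y\|_\infty\le n/2$ is possible in Model $T$, because any $j$ of its coordinates sum to at most $j(n-j)$.

\medskip\noindent\emph{Saddle points.}
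Let $\Sigma_0$ be the value of $\Sigma$ at $\theta=0$. It is $n\,\mathrm{Id}$ in Model $T$ and $(n-2)\mathrm{Id}+\1\1^{\mathsf T}$ in Model $G$. Its inverse has $\ell^\infty$ operator norm $O(1/n)$. We have $\nabla\Lambda_\pm(\theta)=\Sigma_0\theta+N(\theta)$, where
\[
N_i(\theta)=O\bigl(n|\theta_i|^3+\|\theta\|_3^3\bigr),\qquad
\|N(\theta)\|_q=O\bigl(n\|\theta\|_\infty^2\|\theta\|_q\bigr)\quad(1\le q\le\infty).
\]
Let $y$ be any real vector with $\|y\|_\infty=o(n)$, lying in $H$ in Model $T$. Brouwer's theorem, applied to $\theta\mapsto\Sigma_0^{-1}(y-N(\theta))$, gives a solution $\theta=\theta(y)$ of $\nabla\Lambda_\pm(\theta)=y$ with $\|\theta\|_\infty=O(\|y\|_\infty/n)$. It is unique by strict convexity. Write $\theta^-=\theta^-(x)\in H$ for the solution in Model $T$. The same argument, with $N$ projected onto $H$, gives $\theta^+\in H$ such that $\nabla\Lambda_+(\theta^+)=x+m\1$, where $m$ is the average of the $N_i(\theta^+)$. The fixed point equations yield
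\begin{equation}\label{eq:theta}
\|\theta^\pm-z\|_q=O\bigl((\|z\|_\infty^2+n^{-1})\|z\|_q\bigr),\qquad m=O(\|z\|_3^3).
\end{equation}

\medskip\noindent\emph{Prefactors.}
With $v_{ij}=e_i\pm e_j$, we have $\Sigma_0=\sum_{i<j}v_{ij}v_{ij}^{\mathsf T}$ and
\[
0\preceq\Sigma_0-\Sigma=\sum_{i<j}\tanh^2(\theta_i\pm\theta_j)\,v_{ij}v_{ij}^{\mathsf T}\preceq o(1)\Sigma_0 .
\]
Let $\Psi=I$ in Model $T$ and $\Psi=I_+$ in Model $G$. Then
\begin{equation}\label{eq:hess}
\nabla\Psi(y)=\theta(y),\qquad\nabla^2\Psi(y)=\Sigma^{-1}=(1+o(1))\Sigma_0^{-1}\quad\text{as quadratic forms.}
\end{equation}
In particular $I(x)=(1+o(1))|x|^2/(2n)$. Since $v_{ij}^{\mathsf T}\Sigma_0^{-1}v_{ij}\sim2/n$,
\[
\log\frac{\det\Sigma_0}{\det\Sigma}=(1+o(1))\operatorname{tr}\bigl(\Sigma_0^{-1}(\Sigma_0-\Sigma)\bigr)=\frac{2+o(1)}n\,\theta^{\mathsf T}\Sigma_0\theta .
\]
In Model $G$, each $\phi_i+\phi_j$ has variance $(2+o(1))/n$ and $f^{(4)}(0)=-2$, so $\Ebb F_4\to-1/2$. Also $\Ebb(\partial_iF_3)^2=O(\|\theta\|_\infty^2)$. The Gaussian Poincar\'e inequality gives $\Ebb F_3^2\le\|\Sigma^{-1}\|\,\Ebb|\nabla F_3|^2=o(1)$. Finally, $\det\Sigma_0$ equals $n^{n-1}$ in Model $T$ and is asymptotic to $2e^{-2}n^n$ in Model $G$. Thus \eqref{eq:IIM} and \eqref{eq:BH} become
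\begin{equation}\label{eq:local}
\Pbb(Y=y)=c_n\exp\Bigl\{-\Psi(y)+\frac{1+o(1)}n\,\theta^{\mathsf T}\Sigma_0\theta+o(1)\Bigr\},
\end{equation}
with $c_n=a_n$ and $c_n=b_n$, respectively. Together with \eqref{eq:theta}, this proves the formula for Model $T$.

\medskip\noindent\emph{Comparison of the exponents.}
Let $J=I_+(x+m\1)=\sup_{\theta\in H}\{\ip\theta x-\Lambda_+(\theta)\}$. The function $h\mapsto I_+(x+h\1)$ has derivative $\ip{\theta^+}\1=0$ at $h=m$. By \eqref{eq:hess}, its second derivative is $1/2+o(1)$ between $m$ and $\bar y$, both of which are $o(n)$. Hence
\[
I_+(y)=J+\bigl(\tfrac14+o(1)\bigr)(\bar y-m)^2 .
\]
By \eqref{eq:hess} again, $|\theta(y)-\theta^+|=O(|\bar y-m|/\sqrt n)$. So $\theta^{\mathsf T}\Sigma_0\theta/n=p_2+o(p_2+(\bar y-m)^2)$ in \eqref{eq:local}.

Testing each of the suprema $I(x)$ and $J$ at the maximizer of the other gives
\[
(\Lambda_+-\Lambda_-)(\theta^+)\le I(x)-J\le(\Lambda_+-\Lambda_-)(\theta^-).
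\]
For $\theta\in H$ we have $\sum_i\sin\omega\theta_i=-\frac{\omega^3}6\sum_i\theta_i^3+O(\omega^5\|\theta\|_\infty^2\|\theta\|_3^3)$. By \eqref{eq:D} and \eqref{eq:theta}, both bounds therefore equal
\[
\tfrac{16}{36}\,p_3^2-p_2+o\bigl(p_2+\|z\|_3^6\bigr).
\]
Substitution into \eqref{eq:local} proves the formula for Model $G$. \qed

\subsection{Proof of Lemma \ref{lem2}}\label{app2}

\noindent\emph{The lower bound.}
Let $w=2\sqrt{n\log n}$. By Hoeffding's inequality, $\Pbb(\|Y\|_\infty\le w)\to1$. Take a possible value $y$ of $Y$ with $\|y\|_\infty\le w$, and define $y'\in\cU$ as follows. For $j\le k$ put $y'_j=w'+2j$, where $w'\in[w,w+2)$ lies in $2\Zbb+n-1$. Then restore the sum by lowering the other coordinates by even amounts that differ by at most $2$, with the larger amounts going to the smaller indices. We have $\|y'\|_\infty=O(R)$ and
\[
\|y'-y\|_1=O(kR),\qquad |y'-y|^2\le\tfrac43k^3+O(k^4/n+kRw).
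\]
By \eqref{eq:hess},
\[
\Psi(y')-\Psi(y)\le\|\theta(y)\|_\infty\|y'-y\|_1+\frac{1+o(1)}{2n}|y'-y|^2\le\Bigl(\frac23+o(1)\Bigr)\frac{k^3}n+O\Bigl(\frac{kRw}n\Bigr).
\]
The other terms in the exponent of \eqref{eq:local} are $O(\log n+|y'-y|^2/n^2)$ at both points. The vector $y$ is determined by $y'$ and $y_1,\dots,y_k$, so the map is at most $n^k$-to-one. Since $k\log n\le kRw/n$, summing over $y$ proves \eqref{eq:lower}.

\medskip\noindent\emph{Few coordinates are large.}
We have $\Lambda_\pm(\theta)\le n|\theta|^2$. So any signed sum of $k$ coordinates of $Y$ is at least $A_0kR$ with probability at most $e^{-A_0^2kR^2/(4n)}$. There are at most $(2n)^k$ such sums, $R^2/n\ge\log n$, and $\Pbb(U_{n,k})\ge e^{-O(kR^2/n)}$ by \eqref{eq:lower}. For a large constant $A_0$ it follows that $\Pbb(Y\in\cU'\mid U_{n,k})\to1$, where $\cU'$ consists of the possible values $y\in\cU$ with fewer than $k$ coordinates of modulus at least $A_0R$. For $y\in\cU'$, both $t(y)$ and the median coordinate (of rank $\lceil n/2\rceil$) have modulus less than $A_0R$.

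\medskip\noindent\emph{No coordinate is very large.}
We use a quantitative form of the standard fact that equalizing two scores or degrees increases the probability. If $y_i-y_j\ge4$, then
\begin{equation}\label{eq:transfer}
\Pbb(Y=y-2e_i+2e_j)\ge\Bigl(1+\frac{y_i-y_j-4}{2n}\Bigr)\Pbb(Y=y).
\end{equation}
To see this, condition on $X_{ij}$, on the entries involving neither $i$ nor $j$, and on the sums $X_{il}+X_{jl}$ for $l\ne i,j$. This fixes $s_i+s_j$ and all other $s_l$. If $M$ of the sums equal one, then $s_i-s_j=2B-M+\epsilon$, where $B\sim\mathrm{Bin}(M,1/2)$ and $\epsilon\in\{0,\pm1\}$ is fixed. Now \eqref{eq:transfer} follows from
\[
\frac{\Pbb(B=b-1)}{\Pbb(B=b)}=1+\frac{2b-M-1}{M-b+1}.
\]

Let $A$ be much larger than $A_0$, and let $y\in\cU'$ have $\|y\|_\infty>AR/2$. Suppose first that the largest coordinate exceeds $AR/2$. Apply the transfer in \eqref{eq:transfer} repeatedly from that coordinate to the coordinate that was the median. At $k$ successive stages their difference lies in $[4,4k+4)$, and at these stages both exceed $t(y)$. Each of the other $k-1$ leading values coincides with one of the two at no more than one of these stages. We stop at a stage with no coincidence, which gives a vector in $\cU$. Otherwise the smallest coordinate is below $-AR/2$. Then we transfer from the median to it until their difference lies in $[4,8)$. The leading values are unchanged, so the result is again in $\cU$.

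In both cases the initial difference $d$ satisfies $(A/2-A_0)R\le d\le2n$, and at least $d/8$ transfers start from a difference of at least $d/2$. The probability is thus multiplied by $e^{\Omega(d^2/n)}$, which exceeds $n^4$ if $A$ is large. The map is at most $n^3$-to-one, since the two indices and the number of transfers determine its inverse. Hence $\Pbb(Y\in\cU',\ \|Y\|_\infty>AR/2)\le\Pbb(U_{n,k})/n$. \qed

\subsection{Proof of Lemma \ref{lem3}}\label{app3}

Since $nK=n+k^3/n\ge\max(kn^{1/3},k^2n^{-1/3})$, both $k\log n$ and $kR\sqrt{\log n/n}$ are $o(nK)$. On $\cB$ we have $p_2=o(n)$. Lemmas \ref{lem1} and \ref{lem2} for Model $T$ therefore give
\begin{equation}\label{eq:Z0}
Z_0\ge(\pi n/2)^{n/2}\exp\bigl\{-|x^*|^2/(2n)-o(nK)\bigr\}.
\end{equation}

Fix the ordered list of leaders, and hence $x^*$. There are at most $n^k=e^{o(nK)}$ choices. Put $v=y-x^*$. For $|\bar y|\le2$,
\[
|x|^2=|x^*|^2+|v|^2+2\ip{x^*}v+O(n),
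\]
and $\ip{x^*}v\ge0$ by \eqref{eq:order}. Also $|x-x^*|\le|v|$. If $K$ is bounded, then $x_i-v_i=o(\sqrt n)$ for every nonleader $i$. So a point that is not typical satisfies one of the following:
\begin{enumerate}
\item[(a)] $2\ip{x^*}v\ge\eta Kn^2/3$;
\item[(b)] $\bigl||v|^2-n^2\bigr|\ge\eta Kn^2/3$;
\item[(c)] $K$ is bounded, and at most $k$ coordinates of $v$ lie above $2\sqrt n/\eta$ or at most $k$ lie below $-2\sqrt n/\eta$.
\end{enumerate}
The vector $v$ lies in a fixed translate of $(2\Zbb)^n$. On this translate the weights $e^{-(1-c)|v|^2/(2n)}$ have total mass $(\pi n/2)^{n/2}e^{O(cn)+o(n)}$. After normalization they make the coordinates independent discrete Gaussians with variance asymptotic to $n/(1-c)$. By Chernoff's bound, (b) and (c) have probability at most $e^{-c_1nK}$, where $c_1>0$ does not depend on $c$ once $c$ is small. In case (a), the cross term supplies a factor of the same form. By \eqref{eq:Z0}, the sum in the lemma is at most $Z_0\exp\{(O(c)-c_1+o(1))nK\}$. Taking $c$ small completes the proof. \qed

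\subsection{Proof of Lemma \ref{lem4}}\label{app4}

Once the leaders and their values are fixed, the remaining constraints defining $\cB$ have product form. Each nonleader ranges over the lattice points of $[t-AR,t]$ or of $[t-AR,t)$, according to the tie-breaking rule, where $t=t(y)$. We also use the fact that a convolution of log-concave laws on $\Zbb$ is log-concave.

\medskip\noindent\textbf{Case 1: $K$ is bounded.}
We show that $Z_r$ is close to a convex function of $r$, and then use periodicity. Let $\eta=\eta_n\to0$ so slowly that, by Lemma \ref{lem3}, the points that are not typical contribute $o(Z_0)$ to the sums below.

For typical $y$ we have $\|z\|_\infty=O(n^{-1/3})$ and $p_2=O(1)$. Since $\nabla^2\Lambda_-\preceq n\,\mathrm{Id}$, the estimate \eqref{eq:theta} and the expansion $f(u)=u^2/2-u^4/12+O(u^6)$ give
\[
I(x)=\ip zx-\Lambda_-(z)+O\bigl(n|\theta^--z|^2\bigr)=\frac n2p_2+\frac n{12}p_4+\frac14p_2^2+o(1).
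\]
Put $u(a)=a^2/(2n)+a^4/(12n^3)$ and $\kappa=\frac14\bigl(1+4k^3/(3n^2)\bigr)^2$. If $|\bar y|\le2$, the last display becomes
\[
I(x)=\sum_iu(y_i)-\bar y^2/2+\kappa+o(1).
\]
Let $\cB'$ consist of the $y\in\cB$ with $t(y)\ge\sqrt n/(2\eta)$ and $t(y)-AR\le-\sqrt n/(2\eta)$. By \eqref{eq:typ2}, it contains all typical $y$ with $|\bar y|\le2$. Thus, for $|r|\le n$,
\begin{equation}\label{eq:Zprod}
Z_r=(1+o(1))\,e^{2r^2/n^2-\kappa}\sum_{y\in\cB',\ S(y)=r}e^{-\sum_iu(y_i)}+o(Z_0).
\end{equation}

Partition $\cB'$ according to the leaders and their values, and consider one part. The leading values sum to $O(kR)=o(n^{3/2})$. Give the nonleaders independent laws proportional to $e^{-u(a)+\tau a}$ on their intervals, with $|\tau|\le n^{-1/2}$. Since $\eta\to0$, each has mean $n\tau+o(\sqrt n)$, variance $(1+o(1))n$, and third absolute moment $O(n^{3/2})$. We can therefore choose $\tau$ so that $S$ has mean zero. By Lyapunov's theorem, $2S/n$ is then asymptotically standard normal.

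For log-concave laws on $\Zbb$ with variance tending to infinity, the central limit theorem implies the local limit theorem \cite{Be}. This applies along any sequence of parts, and hence uniformly over the parts. So the part contributes $(1+o(1))\,\gamma\,e^{-2\tau r}e^{-2r^2/n^2}$ to the sum in \eqref{eq:Zprod}, where $\gamma>0$ and $\tau$ depend on the part but not on $r$. Consequently
\[
Z_r=(1+o(1))\Phi(r)+o(Z_0)\qquad(|r|\le n),
\]
where $\Phi$ is a positive combination of exponentials, and so is convex. Since $Z_{-n}=Z_0=Z_n$, each of $\Phi(-n)$, $\Phi(0)$, $\Phi(n)$ is $(1+o(1))Z_0$. For $0\le r\le n$, convexity gives
\[
\Phi(0)+\frac rn\bigl(\Phi(0)-\Phi(-n)\bigr)\le\Phi(r)\le\max\{\Phi(0),\Phi(n)\}.
\]
Hence $Z_r\sim Z_0$ uniformly in $r$.

\medskip\noindent\textbf{Case 2: $K\to\infty$.}
Fix $\eta$. The constants below do not depend on it. Let $\ell=\lfloor\sqrt{n/(\eta K)}\rfloor$, so that $\ell\to\infty$ and $\ell=o(\sqrt n)$. By translation invariance, $Z_r$ is the sum of $e^{-I(x)}$ over the $y\in\cB$ with $t(y)=n-1$ and $S(y)\equiv r\pmod n$.

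Partition $\{y\in\cB:t(y)=n-1\}$ into \emph{cells} as follows. Fix the leaders and their values, split the range of each nonleader into blocks of between $\ell$ and $2\ell$ consecutive lattice points, and take products of blocks. For a cell $\cC$, let $F_\cC(s)$ be the sum of $e^{-I(x)}$ over the $y\in\cC$ with $S(y)=s$.

\begin{claim}\label{cl}
There is an absolute constant $C$ such that the following holds for large $n$. If $y^0\in\cC$ is typical and $s_0=S(y^0)$, then $F_\cC(s)\ge e^{-C\eta K}F_\cC(s_0)$ either for all integers $s\in[s_0,s_0+n]$ or for all integers $s\in[s_0-n,s_0]$.
\end{claim}

Either interval contains every residue modulo $n$, and any $s$ is within distance $n$ of at most three integers of a given residue. So the claim and Lemma \ref{lem3} give
\[
Z_r\le3e^{C\eta K}Z_{r'}+e^{-cnK}Z_0\qquad\text{for all }r,r'.
\]
Choosing $r$ to maximize $Z_r$, we get $\max_rZ_r\le4e^{C\eta K}\min_rZ_r$. Since $\eta$ is arbitrary, the lemma follows.

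\begin{proof}[Proof of Claim \ref{cl}]
We first replace $e^{-I(x)}$ by a product weight. Let $\theta^0=\theta^-(x^0)$, so that $|\theta^0|^2=O(K)$. Let $g(a)=\frac1n\sum_jf(a-\theta_j^0)$, and let $V$ be the Legendre transform of $g$. Then $g'(\theta^0_i)=z_i^0$ and $g''(a)=1+O(a^2+K/n)$. Hence
\begin{equation}\label{eq:V}
V'(z_i^0)=\theta_i^0,\qquad V''(\zeta)=1+O\bigl((\theta_i^0)^2+K/n\bigr)\quad\text{for }\zeta=z_i^0+O(\ell/n).
\end{equation}
By \eqref{eq:levy}, for all $\theta\in\Rbb^n$,
\[
\Lambda_-(\theta)=n\sum_ig(\theta_i)-\Lambda_-(\theta^0)-Q(\theta),\qquad
Q(\theta)=\frac12\int\Bigl|\sum_j\bigl(e^{\mathrm i\omega\theta_j}-e^{\mathrm i\omega\theta_j^0}\bigr)\Bigr|^2\nu(d\omega).
\]
The supremum defining $I(x)$ may be taken over all of $\Rbb^n$. Therefore, with $\theta=\theta^-(x)$,
\[
0\le I(x)-\Lambda_-(\theta^0)-n\sum_iV(z_i)\le Q(\theta).
\]
Since $\theta,\theta^0\in H$, the linear terms cancel in the sum defining $Q$, and that sum has modulus at most $\omega^2|\theta-\theta^0|(|\theta|+|\theta^0|)$. For $y\in\cC$, \eqref{eq:hess} gives $|\theta-\theta^0|=O(\ell/\sqrt n)$. Thus $Q(\theta)=O(\ell^2K/n)=O(1/\eta)$.

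Suppose in addition that $|S(y)-s_0|\le n$, so that $h=\bar y-\bar y^0\in[-2,2]$. Put $\zeta_i=(y_i-\bar y^0)/n=z_i+h/n$. By \eqref{eq:V}, $\sum_iV'(\zeta_i)=h+O(\ell K/n)=O(1)$. Taylor's formula then gives $n\sum_iV(z_i)=n\sum_iV(\zeta_i)+O(1)$. We conclude that
\begin{equation}\label{eq:product}
e^{-I(x)}=e^{-\Lambda_-(\theta^0)+O(1/\eta)}\prod_ie^{-nV(\zeta_i)},
\end{equation}
where the $i$th factor is a log-concave function of $y_i$ alone.

Let $\pi_\tau$ be the law of $S$ under the product measure on $\cC$ proportional to $e^{\tau S}\prod_ie^{-nV(\zeta_i)}$. It is log-concave. By \eqref{eq:typ} and \eqref{eq:theta}, the sum of $(\theta_i^0)^2$ over the nonleaders is at most $4\eta K\le4n/\ell^2$. So at least $n/2$ nonleaders have $|\theta_i^0|\le4/\ell$. For these indices $V'(\zeta_i)=O(1/\ell)$ throughout the block. If $|\tau|\le1/\ell$, the law of $y_i$ is thus within a constant factor of the uniform law on its block. Consequently $\pi_\tau$ has variance $\Theta(n\ell^2)$, which is $o(n^2)$.

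The derivative in $\tau$ of the mean of $\pi_\tau$ is its variance. Take $\tau=C_1/\ell^2$ with a large absolute constant $C_1$. Then $\tau\le1/\ell$ for large $n$, and the means of $\pi_\tau$ and $\pi_{-\tau}$ differ by at least $3n$.

A unimodal law on $\Zbb$ with standard deviation $\sigma$ has its modes within $O(\sigma+1)$ of its mean. Indeed, some point within $2\sigma$ of the mean has mass $\Omega(1/(\sigma+1))$, and so does every point between it and a mode. Hence modes $s_\pm$ of $\pi_{\pm\tau}$ satisfy $s_+-s_-\ge2n$. It follows that $s_0+n\le s_+$ or $s_0-n\ge s_-$.

In the first case $\pi_\tau$ is nondecreasing on $[s_0,s_0+n]$, so $\pi_0(s)\ge e^{-\tau n}\pi_0(s_0)$ there. The second case is symmetric. Since $\tau n=O(\eta K)$, and $1/\eta\le\eta K$ for large $n$, the claim follows from \eqref{eq:product}.
\end{proof}

\subsection{Proofs of Proposition \ref{pro1} and Theorem \ref{thm2}}\label{app5}

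Here $x^*$ is listed in nonincreasing order. Let $\theta\in H$ be nonincreasing, with $M(\theta)$ distinct rearrangements. On $U_{n,k}$, by \eqref{eq:order}, one of these rearrangements has inner product at least $\ip\theta{x^*}$ with $Y$. Markov's inequality gives
\begin{equation}\label{eq:upper}
\Pbb(U_{n,k})\le M(\theta)\exp\bigl\{\Lambda_\pm(\theta)-\ip\theta{x^*}\bigr\}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{pro1}]
On $H$ we have $\Lambda_\pm(\theta)\le n|\theta|^2/2$. Taking $\theta=x^*/n$ in \eqref{eq:upper} gives $\Pbb(U_{n,k})\le n^ke^{-|x^*|^2/(2n)}$. In the stated range this matches \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By the rearrangement inequality, the supremum defining $I(x^*)$ may be restricted to nonincreasing $\theta$. So \eqref{eq:upper} gives
\begin{equation}\label{eq:upT}
\PT(U_{n,k})\le n!\,e^{-I(x^*)}.
\end{equation}
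We construct a single degree sequence whose probability is much larger than this. Constants may now depend on $\alpha$. By \eqref{eq:D},
\[
\widetilde\Lambda(\theta):=\frac12\sum_{i,j=1}^nf(\theta_i+\theta_j)=\Lambda_-(\theta)+D(\theta).
\]
For $0\le\delta\le(1-\alpha)^2/4$, put
\[
J_\delta=\sup_{\theta\in H}\bigl\{(1+\delta)\ip\theta{x^*}-\widetilde\Lambda(\theta)\bigr\}.
\]

\medskip\noindent\emph{Step 1: the maximizers satisfy $\|\theta\|_1=O(n)$.}
The sum $x_1^*+\dots+x_j^*$ equals $j(n-j)-j(n-k)(n-k+1)/n$ for $j\le k$, and $(n-j)k(k-1)/n$ for $j\ge k$. In both cases it is at most $(1-(1-k/n)^2)\,j(n-j)$. Integrating over the level sets of $\theta$, we get
\[
\ip\theta{x^*}\le\bigl(1-(1-k/n)^2\bigr)\sum_{i<j}|\theta_i-\theta_j|.
\]
On the other hand, $\widetilde\Lambda(\theta)\ge\Lambda_-(\theta)\ge\sum_{i<j}|\theta_i-\theta_j|-n^2$, and $\sum_{i<j}|\theta_i-\theta_j|\ge n\|\theta\|_1/2$ on $H$. So $J_\delta$ is attained at a point with $\|\theta\|_1=O(n)$, uniformly in $\delta$. In particular $J_\delta\le J_0+O(\delta n^2)$.

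\medskip\noindent\emph{Step 2: $J_0\le I(x^*)-3cn^2$ for some $c>0$ and all large $n$.}
Let $\theta$ attain $J_0$, and let $\Gamma(\theta)=\ip\theta{x^*}-\Lambda_-(\theta)$. Then $J_0=\Gamma(\theta)-D(\theta)$ and $\sup\Gamma=I(x^*)$. If the assertion fails, then along a subsequence $D(\theta)=o(n^2)$ and $\Gamma(\theta)\ge\sup\Gamma-o(n^2)$. Since $\nabla^2\Lambda_-\preceq n\,\mathrm{Id}$, we have $\sup\Gamma\ge\Gamma(\theta)+|\nabla\Gamma(\theta)|^2/(2n)$. Therefore
\begin{equation}\label{eq:grad}
\frac1n\sum_i\Bigl(\frac{x_i^*}n-\frac1n\sum_j\tanh(\theta_i-\theta_j)\Bigr)^2\to0 .
\end{equation}
By Step 1, the empirical laws of the $\theta_i$ converge to a probability law $\mu$ along a further subsequence. Fatou's lemma and $D(\theta)=o(n^2)$ show that $\int\sin(\omega a)\,\mu(da)=0$ for all $\omega$, so $\mu$ is symmetric about zero. The $1$-Lipschitz functions $a\mapsto\frac1n\sum_j\tanh(a-\theta_j)$ thus converge locally uniformly to an odd function. By \eqref{eq:grad}, the limiting empirical law of the $x_i^*/n$ is symmetric about zero. But this law has exactly one atom, located at $-\alpha^2\ne0$. This is a contradiction.

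\medskip\noindent\emph{Step 3: the degree sequence.}
Fix $\delta>0$ so small that $J_\delta\le I(x^*)-2cn^2$, and let $\theta$ attain $J_\delta$. Let $f^*$ be the Legendre transform of $f$. It is even, nonnegative, and increasing on $[0,1]$. For some real $\lambda$, the optimality conditions give
\[
\sum_{j=1}^n\tanh(\theta_i+\theta_j)=(1+\delta)(x_i^*+\lambda),\qquad
J_\delta=\frac12\sum_{i,j=1}^nf^*\bigl(\tanh(\theta_i+\theta_j)\bigr).
\]
Choose an even $y\in\cU$ with $\|y-x^*-\lambda\1\|_\infty\le3$. To do so, round the common shift and, if the parity is wrong, lower the last coordinate by $2$. Since $\Sigma_0^{-1}$ has $\ell^\infty$ operator norm $O(1/n)$, there are $\beta_i=O(1/n)$ such that the numbers
\[
q_{ij}=\frac{\tanh(\theta_i+\theta_j)}{1+\delta}+\beta_i+\beta_j
\]
satisfy $\sum_{j\ne i}q_{ij}=y_i$. For large $n$ we have $|q_{ij}|\le1-\delta/2$ and $\sum_{i<j}f^*(q_{ij})\le J_\delta+O(n)$. For every $\vartheta\in\Rbb^n$,
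\begin{equation}\label{eq:dual}
\ip\vartheta y-\Lambda_+(\vartheta)=\sum_{i<j}\bigl\{q_{ij}(\vartheta_i+\vartheta_j)-f(\vartheta_i+\vartheta_j)\bigr\}.
\end{equation}
Hence $I_+(y)\le J_\delta+O(n)$.

It remains to check that \eqref{eq:BH} applies. The right side of \eqref{eq:dual} is at most $n^2-\frac\delta2\sum_{i<j}|\vartheta_i+\vartheta_j|$. Averaging the identity $2\vartheta_i=(\vartheta_i+\vartheta_j)+(\vartheta_i+\vartheta_l)-(\vartheta_j+\vartheta_l)$ over triples shows that $\sum_{i<j}|\vartheta_i+\vartheta_j|=\Omega(n\|\vartheta\|_1)$. So \eqref{eq:dual} has a maximizer $\vartheta$ with $\|\vartheta\|_1=O(n)$, and all but $\delta n/10$ of its coordinates are $O(1)$. Since
\[
\Bigl|\sum_{j\ne i}\tanh(\vartheta_i+\vartheta_j)\Bigr|=|y_i|\le(1-\delta/2)n\qquad\text{for every }i,
\]
it follows that $\|\vartheta\|_\infty=O(1)$. Now \eqref{eq:BH} and $\det\Sigma\le(2n)^n$ give
\[
\PG(U_{n,k})\ge\PG(Y=y)\ge\exp\bigl\{-I(x^*)+2cn^2-O(n\log n)\bigr\}.
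\]
Comparison with \eqref{eq:upT} proves Theorem \ref{thm2}.
\end{proof}

\end{document}
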